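# Efficient estimation under widely orthant dependence

Claude

*Autonomous unpublished manuscript*

**Graphical abstract**

$$\text{local minimax MSE}\ \sim\ \frac{a(g(n))^2}{n\,I_*},\qquad I_*=\sup_{\psi\ \mathrm{monotone}}\frac{\operatorname{Cov}(\ell,\psi)^2}{\operatorname{Var}\psi},\qquad a(g)=\inf_{s>0}\frac{\operatorname{arcosh}(g\,e^{s^2/2})}{s}$$

This formula replaces the Cramér–Rao bound for identically distributed, widely orthant dependent real observations with $\log g(n)=o(n)$, in a regular one-parameter model with score $\ell$.

**Public summary**

■ Negative orthant dependence guarantees the Fisher information of an independent sample if and only if the score is monotone.

■ Splitting a statistic into two monotone parts attains the exact local minimax risk when $\log g(n)=o(n)$.

■ Under the same condition, the uniform kernel is asymptotically minimax for a Lipschitz density at a point, including the constant.

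**Abstract:** An efficiency theory is developed for identically distributed real observations that are widely orthant dependent with coefficient $g(n)$, where $\log g(n)=o(n)$. In a one-parameter marginal model that is differentiable in quadratic mean, the local asymptotic minimax mean squared error is $a(g(n))^2/(nI_*)$. Here $I_*$ is the squared norm of the best monotone approximation of the score, and $a$ is an explicit function with $a(1)=1$. For differentiable functionals in semiparametric models, the bound is finite exactly when some influence function is a difference of two square integrable nondecreasing functions. For $g\equiv1$, the bound is approached by stationary negatively superadditive dependent sequences. For larger coefficients, stationarity is not imposed and the least favorable laws vary with $n$. The exact minimax constant for a Lipschitz density at a point is also obtained.

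**Keywords:** information bound; isotonic projection; local asymptotic minimax; kernel estimation; widely orthant dependent

**2020 Mathematics Subject Classification:** 62G20; 62F12; 62G07; 60E15

## 1 Introduction

An estimator is judged against the best accuracy that the data allow. For independent observations, this benchmark is the inverse Fisher information. Hájek [1] proved that no estimator improves on it in the local minimax sense, and van der Vaart [2] gives an account of the semiparametric extension.

Much work replaces independence by inequalities and leaves the joint law otherwise unspecified. Joag-Dev and Proschan [3] studied negatively associated (NA) variables. Hu [4] introduced negatively superadditive dependent (NSD) variables, and Christofides and Vaggelatou [5] showed that NA implies NSD. Both classes are negatively orthant dependent (NOD). Wang et al. [6] allowed a factor $g(n)$ in the orthant inequalities, which gives the widely orthant dependent (WOD) class. Wang et al. [7] treated nonparametric regression with WOD errors, and Li et al. [8] obtained rates for density and hazard estimators. Kheyri et al. [9] studied kernel estimation under NSD, and Shen et al. [10] considered survival and failure rate functions under WOD.

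Recently, Wang, Wu and Tang [11] wrote a kernel as the difference of two monotone functions and bounded the stochastic error of the density estimator by $O(\sqrt{\log(ng(n))/(nh_n^2)})$ under WOD. They introduced the splitting to overcome a technical difficulty, and noted that the rate is slower than for independent data. Like the other estimation results above, theirs is an upper bound for a given estimator. It leaves open how much information a WOD sample contains and how much the splitting wastes. We know of no efficiency bound for these dependence classes.

This paper determines the bound and shows that the splitting wastes nothing. In a regular marginal model, the infimum of the Fisher information per observation over NOD laws is the squared norm $I_*$ of the best monotone approximation of the score (Theorem 3.1). The infimum is the same over NSD laws and, for location and other locally stochastically ordered models, over NA laws. If $\log g(n)=o(n)$, the coefficient $g(n)$ multiplies the local minimax risk by exactly $a(g(n))^2$, in parametric and semiparametric models alike (Theorem 4.1). For a Lipschitz density at a point, a kernel estimator is asymptotically minimax among all estimators (Theorem 5.1).

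The closest earlier result is due to Feng et al. [12]. For regression with independent errors, they proved that the monotone projection of the location score gives the best *convex M-estimator*. Their information quantity is our $I_*$ for location models. Here the same quantity bounds *all* estimators, once the dependence is only known to be negative. The search for a least favorable law follows Huber [13], and the reduction to one-dimensional subproblems is as in Donoho and Liu [14]. Our constructions use mass transfers of the kind in Tchen [15] and Latin hypercube samples [16]. Proposition 3.1 was suggested by the ordering of Gaussian vectors through their covariance entries [17].

Throughout, $c$ is a positive constant whose value may change, and all marginal laws have Lebesgue densities on $\mathbb R$, apart from auxiliary discrete labels. Section 2 contains definitions and lemmas. Section 3 finds the least Fisher information, and Section 4 the minimax risk. Section 5 treats kernel density estimation, and Section 6 gives examples.

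## 2 Preliminaries

**Definition 2.1.** An orthant is a set $\prod_{i\le n}(-\infty,x_i]$ or $\prod_{i\le n}(x_i,\infty)$. For $g\ge1$, let $\mathcal W_n(F,g)$ be the set of laws $P$ on $\mathbb R^n$ with all marginals equal to $F$ and

$$P(O)\le g\,F^{\otimes n}(O)\quad\text{for every orthant }O.$$

These laws are WOD with coefficient $g$, and NOD if $g=1$.

A vector $X$ is NSD if $E\Phi(X)\le E\Phi(X^*)$ for all supermodular $\Phi$ for which the expectations exist, where $X^*$ has independent coordinates and the same marginals. It is NA if nondecreasing functions of disjoint sets of coordinates have nonpositive covariance.

Fix $F$ with density $f$. We identify functions in $L^2(F)$ that differ by a constant, and write $\langle\cdot,\cdot\rangle$ for covariance and $\|\cdot\|$ for standard deviation. Let $\mathcal M$ be the closed convex cone of nondecreasing functions, which may be infinite on null sets. Let $\Pi$ be the projection onto $\mathcal M$, taken to be centered.

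**Definition 2.2.** Put

$$\|\ell\|_*=\sup\{|\langle\ell,\psi\rangle|:\psi\in\mathcal M,\ \|\psi\|\le1\}=\max\{\|\Pi\ell\|,\|\Pi(-\ell)\|\},$$

$$\|\psi\|_J=\inf\{\|\psi_1\|+\|\psi_2\|:\psi=\psi_1-\psi_2,\ \psi_1,\psi_2\in\mathcal M\},$$

with $\inf\emptyset=\infty$. We call $I_*=\|\ell\|_*^2$ the *monotone information* of the score $\ell$, and $\|\psi\|_J$ the *Jordan norm* of $\psi$.

Bounded $\psi$ suffice in the supremum. If $\ell\ne0$, then $0<I_*\le\|\ell\|^2$, with equality on the right exactly when $\ell$ is monotone. We write $\|\cdot\|_{*,G}$ when the underlying law is $G$.

The coefficient enters through

$$a(g)=\inf_{s>0}s^{-1}\operatorname{arcosh}(ge^{s^2/2}),\qquad \delta_n=a(g(n))/\sqrt n .$$

Since $\cosh s\le e^{s^2/2}$ and $\log y\le\operatorname{arcosh}y\le\log 2y$,

$$\max\{1,\sqrt{2\log g}\}\le a(g)\le\sqrt{2\log 2g},\qquad \cosh(a(g)s)\le ge^{s^2/2}\quad(s\ge0).\tag{1}$$

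Taking $s$ small shows that $a(1)=1$ and that $a(g)\to1$ as $g\to1$. We use the following assumptions.

**A1** The coefficients satisfy $g(n)\ge1$ and $\log g(n)=o(n)$. Thus $\delta_n\to0$.

**A2** The path $\{F_t\}$, defined for $t$ near $0$, is differentiable in quadratic mean (DQM) at $F_0=F$ with score $\ell\ne0$:

$$\int\big(\sqrt{f_t}-\sqrt f-\tfrac t2\ell\sqrt f\big)^2\,dx=o(t^2).$$

**A3** $\mathcal T$ is a nonzero linear space of scores. For each nonzero $\ell\in\mathcal T$, a path satisfying A2 is given. Along it, the estimand satisfies $\kappa(F_t)=\kappa(F)+t\dot\kappa(\ell)+o(t)$, where $\dot\kappa$ is linear on $\mathcal T$.

An *influence function* is a $\psi\in L^2(F)$ with $\langle\psi,\ell\rangle=\dot\kappa(\ell)$ for all $\ell\in\mathcal T$.

**Remark 2.1.** A2 and A3 are the usual conditions of the independent theory [2, Chapter 25]. They concern only the marginal law.

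**Lemma 2.1.** (i) [7] If $P\in\mathcal W_n(F,g)$ and $\psi$ is bounded and monotone, then $E_P\exp\{\sum_i\psi(X_i)\}\le g(\int e^{\psi}dF)^n$.

(ii) [3, 4] Independent concatenation preserves NA and NSD.

Directly from its definition, NSD is also preserved by subvectors, permutations, and mixtures of laws with equal marginals. It is preserved by maps $X_i\mapsto\chi(X_i,\zeta_i)$, where $\chi$ is nondecreasing in its first argument and the $\zeta_i$ are i.i.d. and independent of $X$.

**Lemma 2.2.** [1, 2] Let $\{P_t\}$ be DQM at $0$ with information $I>0$, and let $\kappa(t)$ be differentiable at $0$. For estimators $T$ based on $k$ independent draws from $P_t$,

$$\lim_{b\to\infty}\liminf_{k\to\infty}\ \inf_T\sup_{|t|\le b/\sqrt k}kE_t(T-\kappa(t))^2\ge\kappa'(0)^2/I.$$

**Lemma 2.3.** [18, Section 22] Let $S$ be a sum of $M$ i.i.d. bounded vectors in $\mathbb Z^d$ with covariance $\Sigma$. Suppose the differences of their possible values generate $\mathbb Z^d$. If $\phi_\Sigma$ is the $N(0,\Sigma)$ density, then

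$$\sup_{s\in\mathbb Z^d}\big|M^{d/2}P(S=s)-\phi_\Sigma((s-ES)/\sqrt M)\big|\to0\qquad(M\to\infty).$$

**Lemma 2.4.** (i) For any linear functional $\dot\kappa$ on $\mathcal T$,

$$V:=\sup_{0\ne\ell\in\mathcal T}\frac{\dot\kappa(\ell)^2}{\|\ell\|_*^2}=\inf\{\|\psi\|_J^2:\psi\text{ is an influence function}\},\tag{2}$$

and the infimum is attained if it is finite.

(ii) If $\sqrt{f_n}\to\sqrt f$ and $\ell_n\sqrt{f_n}\to\ell\sqrt f$ in $L^2(dx)$, then $\|\ell_n\|_{*,F_n}\to\|\ell\|_*$.

**Proof.** (i) The inequality $|\langle\psi,\ell\rangle|\le\|\psi\|_J\|\ell\|_*$ gives "$\le$". Suppose $V<\infty$. By the Hahn–Banach and Riesz theorems, there is an influence function $\psi$ with $\langle\psi,\ell\rangle\le\sqrt V\|\ell\|_*$ for all $\ell\in L^2(F)$.

Let $\mathcal M_1$ be the intersection of $\mathcal M$ with the unit ball. The convex hull $\mathcal B$ of $\mathcal M_1\cup(-\mathcal M_1)$ is weakly compact and has support function $\|\cdot\|_*$. By separation, $\psi\in\sqrt V\mathcal B$, so $\|\psi\|_J\le\sqrt V$.

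(ii) We have $F_n^{-1}\to F^{-1}$ almost everywhere. Hence $\varphi\circ F_n^{-1}\to\varphi\circ F^{-1}$ in $L^2(0,1)$ for bounded continuous $\varphi$. Also $\int(\ell_n-\varphi)^2dF_n\to\int(\ell-\varphi)^2dF$, which can be made arbitrarily small. Thus $\ell_n\circ F_n^{-1}\to\ell\circ F^{-1}$ in $L^2(0,1)$. Quantile transforms preserve $\|\cdot\|_*$, and this seminorm is continuous on $L^2(0,1)$. ∎

The next lemma extends the fact that ranks are NA [3].

**Lemma 2.5.** Let $W_1,\dots,W_N$ be i.i.d. with a continuous law and with ranks $R_i$. Let the $\zeta_i$ be i.i.d. and independent of $W$. If $\chi$ is nondecreasing in its first two arguments, then $(\chi(W_i,R_i,\zeta_i))_{i\le N}$ is NA.

**Proof.** Take bounded nondecreasing functions of the coordinates in $A$ and in $A^c$. Integrating out the $\zeta_i$ gives nondecreasing functions $\Phi_1$ of $(W_i,R_i)_{i\in A}$ and $\Phi_2$ of $(W_i,R_i)_{i\notin A}$, with the same covariance. The joint law is invariant under separate permutations of $A$ and $A^c$. We may therefore symmetrize both functions without changing the covariance.

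Now $\Phi_1$ is a nondecreasing function of the sorted pairs

$$\big(W_{A,(r)},\ r+\#\{j\notin A:W_j<W_{A,(r)}\}\big),\qquad r\le|A|,$$

where $W_{A,(r)}$ is the $r$th smallest value in $A$. So $\Phi_1$ is nondecreasing in the independent variables $(W_A,-W_{A^c})$, and likewise $\Phi_2$ is nonincreasing in them. Independent variables are associated [19], so the covariance is nonpositive. ∎

## 3 Least Fisher information

Let $Y$ be a label in $\{0,\dots,d\}$ with a strictly positive probability vector $p$. Let $B$ be the covariance matrix of $(1\{Y\ge k\})_{1\le k\le d}$. For a vector $y$ of labels, define $S(y)\in\mathbb Z^d$ by $S_k(y)=\#\{i:y_i\ge k\}$. For matrices, $\le$ is the entrywise order and $\succeq$ the positive semidefinite order.

An NOD vector of $m$ such labels satisfies $\operatorname{Cov}(S)\le mB$. We first show that there is no other constraint on a nonsingular covariance, even under NSD.

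**Proposition 3.1.** Let $C$ be positive definite with $C\le B$. For some $m$, there is an NSD law on $\{0,\dots,d\}^m$ with full support, marginals $p$, and $\operatorname{Cov}(S)=mC$.

**Proof.** Put $D=B-C$ and $C_u=B-uD$ for $0\le u\le1$. Each $C_u$ is positive definite, and $C_0$ is attained with $m=1$. It suffices to show that, whenever $C_u$ is attained, so is $C_{u+\gamma}$ for all small $\gamma>0$, with a threshold independent of $u$.

Concatenate $M$ independent copies of a vector attaining $C_u$, and randomly permute the $N=mM$ coordinates. The resulting law $P$ is exchangeable and NSD, with full support. By Lemma 2.3, for large $M$,

$$P(S=s)\ge c_1N^{-d/2}\quad\text{if }|s-ES|\le2\sqrt N,\tag{3}$$

where $c_1=\frac12\min\{\phi_{C_v}(x):0\le v\le1,\ |x|\le2\}$.

Fix a smooth probability density $w$ supported in the unit ball. Let $w_N(s)$ be proportional to $w((s-ES)/\sqrt N)$ and sum to one over $\mathbb Z^d$. Let $\nu_s$ be the uniform law on $\{y:S(y)=s\}$. With $e_k$ the unit vectors, define

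$$P'=P-\frac{\gamma N}{2}\sum_{k,l}D_{kl}\sum_sw_N(s)\,(\nu_{s+e_k+e_l}-\nu_{s+e_k}-\nu_{s+e_l}+\nu_s).\tag{4}$$

For large $N$, every label occurs at least twice when $w_N(s)>0$, so all these laws exist.

Second differences of $w_N$ are $O(N^{-1-d/2})$. Thus (4) changes $P(S=s)$ by at most $c_2\gamma N^{-d/2}$, and only in the range of (3). Here $c_2$ depends only on $D$ and $w$. For $\gamma<c_1/c_2$, the measure $P'$ is therefore strictly positive.

Second differences vanish on affine functions of $s$. Hence $P'$ is an exchangeable probability law with marginals $p$. Applying (4) to the functions $s_ks_l$ gives $\operatorname{Cov}_{P'}(S)=N(C_u-\gamma D)$.

Finally, let $\Phi$ be supermodular. Its symmetrization $\bar\Phi$ is supermodular, and $\int\Phi\,d\nu_s=\bar\Phi(y)$ whenever $S(y)=s$. Choose two distinct coordinates of $y$ with labels $k-1$ and $l-1$. Raising the first, the second, or both by one changes $s$ to $s+e_k$, $s+e_l$, or $s+e_k+e_l$. So $\Phi$ has a nonnegative integral against each bracket in (4). Since $D\ge0$, we obtain $\int\Phi\,dP'\le\int\Phi\,dP$, and $P'$ is NSD. ∎

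Now choose $x_1<\dots<x_d$ so that the $d+1$ resulting cells have positive $F$-probability. Label the cells in increasing order, and put $\iota_k=1_{(x_k,\infty)}$ and $z_k=\langle\ell,\iota_k\rangle$.

**Lemma 3.1.** There is a symmetric matrix $C\le B$ with $C\succeq zz^\top/I_*$.

**Proof.** Put $u_k=\langle\Pi\ell,\iota_k\rangle$ and $v_k=\langle\Pi(-\ell),\iota_k\rangle$. We have $\langle\ell-\Pi\ell,\psi\rangle\le0$ for $\psi\in\mathcal M$, and two nondecreasing functions have nonnegative covariance. Hence

$$u_k\ge\max(z_k,0),\qquad v_k\ge\max(-z_k,0).\tag{5}$$

By the Cauchy–Schwarz inequality, $B-uu^\top/I_*$ and $B-vv^\top/I_*$ are positive semidefinite. Let $A=\{k:z_k\ge0\}$. Let $C^0$ agree with the first matrix on $A\times A$, agree with the second on $A^c\times A^c$, and vanish elsewhere. Then $C^0\succeq0$.

Set $C=C^0+zz^\top/I_*$. On the two diagonal blocks, (5) gives $C_{kl}\le B_{kl}$. Elsewhere, $C_{kl}=z_kz_l/I_*\le0\le B_{kl}$. ∎

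**Theorem 3.1. (Least information)** Assume A2. Consider families $\{P_t\}$ of laws on $\mathbb R^N$, defined for $t$ near $0$, that are DQM at $0$ and have all marginals equal to $F_t$.

(i) If $P_0$ is NOD, the Fisher information at $0$ is at least $NI_*$.

(ii) For every $\varepsilon>0$, there are $N$ and such a family of exchangeable NSD laws with information at most $N(I_*+\varepsilon)$.

(iii) If $x\mapsto\int_x^\infty\ell\,dF$ does not change sign, the laws in (ii) can be chosen NA.

**Proof.** (i) Let $\Xi$ be the score of $\{P_t\}$. Differentiating expectations gives

$$\operatorname{Cov}\Big(\Xi,\sum_i\psi(X_i)\Big)=N\langle\ell,\psi\rangle\tag{6}$$

for bounded $\psi$, and then for all $\psi\in L^2(F)$ by approximation. For monotone $\psi$, NOD gives $\operatorname{Var}\sum_i\psi(X_i)\le N\|\psi\|^2$. Apply the Cauchy–Schwarz inequality and optimize over $\psi$.

*Reduction to labels.* Choose the cells so that $\|\ell-E(\ell\mid Y)\|^2\le\varepsilon$. Let $p(t)$ be the law of the label under $F_t$, and $p=p(0)$. Suppose $Q_t$ is a strictly positive law of $N$ labels, differentiable at $t=0$, with marginals $p(t)$.

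Given the labels, draw each $X_i$ independently from $F_t$ conditioned on its cell. This is a nondecreasing randomized map, so it preserves NSD and NA. The density of $X$ is

$$\frac{Q_t(y)}{\prod_ip_{y_i}(t)}\prod_if_t(x_i),$$

where $y_i$ is the label of $x_i$. This family is DQM. Its score is the score of $Q_t$ plus $\sum_i\{\ell(X_i)-E(\ell\mid Y_i)\}$, and these terms are orthogonal. Its information thus exceeds that of $Q_t$ by at most $N\varepsilon$. It remains to find $Q_t$ with information per label close to $I_*$.

(ii) Take $C$ from Lemma 3.1, and apply Proposition 3.1 to $(1-\varepsilon)C+\varepsilon B$. In the resulting block of $m$ labels, replace each label independently, with probability $\varepsilon$, by a draw from $p+(p(t)-p)/\varepsilon$. For small $t$, this gives a strictly positive NSD law with marginals $p(t)$. At $t=0$ it has $\operatorname{Cov}(S)=mC'$, where

$$C'=B+(1-\varepsilon)^3(C-B)\succeq(1-\varepsilon)^3zz^\top/I_*.$$

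The matrix $C'$ is positive definite, and $z^\top C'^{-1}z\le I_*/(1-\varepsilon)^3$.

The derivative of $E_tS$ at $0$ is $mz$. The score of the block is therefore $z^\top C'^{-1}(S-ES)+r$, where $r$ is bounded, centered and uncorrelated with $S$.

Take $M$ independent blocks and randomly permute all $N=mM$ labels. Call the law $Q_t$. Let $\bar S$ and $\bar r$ be the sums of $S$ and $r$ over the blocks. Since $\bar S$ is sufficient for $Q_t$, its information is

$$Nz^\top C'^{-1}z+E\{E(\bar r\mid\bar S)^2\}.\tag{7}$$

We show that the last term is $o(M)$. For $\xi\in[-\pi,\pi]^d$, we have $|Ee^{i\xi\cdot S}|\le e^{-c|\xi|^2}$ and $E(re^{i\xi\cdot S})=O(|\xi|^2)$. Fourier inversion gives, uniformly in $s$,

$$E(\bar r\,1\{\bar S=s\})=O\Big(M\int|\xi|^2e^{-c(M-1)|\xi|^2}d\xi\Big)=O(M^{-d/2}).$$

By Lemma 2.3, $E(\bar r\mid\bar S)=O(1)$ on $\{|\bar S-E\bar S|\le b\sqrt M\}$ for each fixed $b$. The complement has probability at most $c/b^2$, and $E\bar r^4=O(M^2)$. Its contribution to (7) is therefore at most $cM/b$. Letting $b\to\infty$ proves the claim. Since $\varepsilon$ is arbitrary, (ii) follows.

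(iii) Changing $t$ to $-t$ if necessary, assume $z_k\ge0$. By (5), $z_k=w_ku_k$ with $w_k\in[0,1]$. Put $\bar\ell=E(\Pi\ell\mid Y)$. Let the $W_i$ be i.i.d. with density $(1+t\bar\ell)f$ and ranks $R_i$. With independent uniform variables $\zeta_i$, define

$$Y_i=\sum_{k=1}^dZ_{ik},\qquad Z_{ik}=1\{\zeta_i\le w_k\}1\{W_i>x_k\}+1\{\zeta_i>w_k\}1\{R_i>NF(x_k)\}.$$

The law of $R_i$ does not depend on $t$. Hence $E_tZ_{ik}=1-F(x_k)+tz_k+O(1/N)$, with a remainder independent of $t$.

Suppose the empirical distribution function of $W$ differs from $F$ by less than $\min_kp_k$ at every $x_k$. Then $Z_{i1}\ge\dots\ge Z_{id}$, so $1\{Y_i\ge k\}=Z_{ik}$. At $t=0$, this condition fails with probability $O(e^{-cN})$. The score of $W$ is $O(N)$, so the mean of $1\{Y_i\ge k\}-Z_{ik}$ and its derivative are $O(Ne^{-cN})$ at $t=0$. Consequently, the law $\tilde p(t)$ of $Y_i$ satisfies $\tilde p(0)\to p$ and $\tilde p'(0)\to p'(0)$ as $N\to\infty$.

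Replace each label independently, with probability $\varepsilon$, by a draw from $\{p(t)-(1-\varepsilon)\tilde p(t)\}/\varepsilon$. For large $N$ and small $t$, this is a positive probability vector. Its information at $0$ is at most $\|\ell\|^2+o(1)$. The resulting $Q_t$ has marginals $p(t)$ and is NA by Lemma 2.5. Its information is at most that in $W$ and the replacement draws, which is at most

$$N\{\|\bar\ell\|^2+\varepsilon\|\ell\|^2+o(1)\}.$$

Since $\|\bar\ell\|^2\le I_*$, the proof is complete. ∎

Concatenate independent blocks from part (ii), and shift the origin uniformly over $N$ positions. This gives a strictly stationary NSD sequence with marginal $F_t$, which we call the *block sequence*.

**Corollary 3.1.** Let $\psi\in L^2(F)$. Over strictly stationary NSD sequences with marginal $F$,

$$\sup\ \limsup_{n\to\infty}\frac1n\operatorname{Var}\sum_{i\le n}\psi(X_i)=\|\psi\|_J^2,$$

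where both sides may be infinite. The same holds for NOD sequences.

**Proof.** Splitting $\psi$ and using Minkowski's inequality gives "$\le$". Conversely, apply Theorem 3.1(ii) to $f_t=(1+t\ell)f$ with $\ell$ bounded and centered. By (6), the block sequence at $t=0$ has limiting variance at least $\langle\ell,\psi\rangle^2/(\|\ell\|_*^2+\varepsilon)$. Now use (2), with $\mathcal T$ the dense space of bounded scores. ∎

**Remark 3.1.** If $f>0$ and $\psi$ is continuous and locally of bounded variation, its Jordan decomposition attains $\|\psi\|_J$. Any other decomposition adds a common nondecreasing function to both parts, which cannot reduce their variances. For a continuous kernel $K$ of total variation $v<\infty$, it follows that

$$\|h^{-1}K((x-\cdot)/h)\|_J^2\sim v^2F(x)(1-F(x))/h^2\qquad(h\to0).$$

So the factor $h^{-2}$ in [9, 11] is the true order of the worst limiting variance.

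## 4 Local minimax risk

We need a sharp moment inequality and a supply of laws that nearly attain it.

**Lemma 4.1.** Let $P\in\mathcal W_n(G,g(n))$. Let $\psi$ be monotone and $G$-centered, with $|\psi|\le b$ and variance at most $\sigma^2$, where $\sigma>0$. Then

$$\Big\{E_P\Big(\frac1n\sum_i\psi(X_i)\Big)^2\Big\}^{1/2}\le\sigma\delta_n\exp\{3b\delta_n/(2\sigma)\}.$$

**Proof.** Write $a=a(g(n))$, $Z=\sum_i\psi(X_i)$ and $\sigma_1=\sigma\exp\{3b\delta_n/(2\sigma)\}$. For $0<s\le3a$, put $\lambda=s/(\sigma_1\sqrt n)$. Then

$$\int e^{\pm\lambda\psi}dG\le\exp(\lambda^2\sigma^2e^{\lambda b}/2)\le e^{s^2/(2n)}.$$

The function $y\mapsto\cosh\sqrt y$ is convex. Jensen's inequality and Lemma 2.1 give

$$\cosh(\lambda\sqrt{EZ^2})\le E\cosh(\lambda Z)\le g(n)e^{s^2/2}.$$

Optimize over $s$. The restriction $s\le3a$ does not affect the infimum defining $a$, because the quantity minimized is at least $s/2$. ∎

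Let $\pi$ be a uniform permutation of $\{1,\dots,n\}$, and let the $\zeta_i$ be independent uniform variables. Put $U_i=(\pi(i)-\zeta_i)/n$. Write $\Lambda(G)$ for the law of the Latin hypercube sample $(G^{-1}(U_i))_{i\le n}$. It is exchangeable with marginals $G$.

**Lemma 4.2.** If $0<p_1\le\dots\le p_n\le1$ and the following probability is positive, then

$$P(U_j\le p_j\text{ for all }j)\le\prod_{j=1}^n\Big\{p_j-\frac{j-1}{n}\Big(1-p_j-\frac1{np_j}\Big)_+\Big\},\tag{8}$$

and every factor is positive.

**Proof.** We bound the probability of $U_j\le p_j$ given $\mathcal E=\{U_i\le p_i,\ i<j\}$. The case $p_j=1$ is trivial. Otherwise write $np_j=k+\varphi$, with $k$ an integer and $0\le\varphi<1$.

On $\mathcal E$, the first $j-1$ points occupy $j-1$ of the first $k+1$ intervals of length $1/n$. Moving a point from interval $k+1$ to a vacant lower interval preserves $\mathcal E$. Interval $k+1$ is thus no more likely to be occupied than any lower one, so its conditional probability of being occupied is at most $(j-1)/(k+1)$.

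Given the earlier points, $U_j$ is uniform on the vacant intervals. Therefore

$$P(U_j\le p_j\mid\mathcal E)\le\frac{np_j-(j-1)+(1-\varphi)\frac{j-1}{k+1}}{n-j+1}=p_j-\frac{j-1}{n-j+1}\Big(1-p_j-\frac{1-\varphi}{k+1}\Big).$$

Finally, $(1-\varphi)/(k+1)=1-np_j/(k+1)$ is at most both $1-p_j$ and $1/(np_j)$. ∎

**Lemma 4.3.** Assume A1 and $g(n)\ge g_0>1$, and fix $0<\tau<1$. Let $G,G^+,G^-$ depend on $n$, with $dG^\pm/dG=1+r^\pm$. Suppose

$$\|r^\pm\|_\infty\to0,\qquad\|r^+-r^-\|_{*,G}\le(2\tau+o(1))\delta_n,\qquad\|r^++r^-\|_{*,G}=o(\delta_n).$$

Then, for large $n$ and every orthant $O$,

$$\tfrac12\{\Lambda(G^+)+\Lambda(G^-)\}(O)\le g(n)^{(1+\tau)/2}G^{\otimes n}(O).$$

**Proof.** By reflection and exchangeability, take $O=\prod_j(-\infty,x_j]$ with $x_1\le\dots\le x_n$. We may assume $q_j=G(x_j)>0$. Fix an integer $M>10/(1-\tau)$, and set

$$A=\{j>M:n(1-q_j)\ge M\},\qquad\psi=\sum_{j\in A}q_j^{-1}1_{(-\infty,x_j]},\qquad s^2=\operatorname{Var}_G(\psi)/n.$$

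For $i\le j$, the covariance of the $i$th and $j$th summands is $(1-q_j)/q_j$. Hence

$$ns^2\le\sum_{j\in A}(2j-1)(1-q_j)/q_j.\tag{9}$$

Fix a sign for which $\Lambda(G^\pm)(O)>0$. Put $p_j=G^\pm(x_j)$ and $\epsilon=\|r^\pm\|_\infty$, so that $|p_j-q_j|\le\epsilon\min(q_j,1-q_j)$. Divide the $j$th factor in (8) by $q_j$. The indices outside $A$ contribute at most $\prod_{j\notin A}p_j/q_j\le e^{3M\epsilon}$ when $n\ge2M$.

For $j\in A$, positivity of the probability forces $np_j>j-1\ge M$. Also $n(1-p_j)\ge M/2$, so $np_j(1-p_j)\ge M/4$. For large $n$, it follows that

$$(j-1)\Big(1-p_j-\frac1{np_j}\Big)\ge\Big(1-\frac5M-\epsilon\Big)\Big(j-\frac12\Big)(1-q_j)\ge\frac{1+\tau}{4}(2j-1)(1-q_j).$$

Use $1+x\le e^x$, (9), and $\sum_{j\in A}(p_j-q_j)/q_j=\int\psi r^\pm dG$. We get

$$\frac{\Lambda(G^\pm)(O)}{G^{\otimes n}(O)}\le(1+o(1))\exp\Big\{\int\psi r^\pm dG-\frac{1+\tau}{4}s^2\Big\}.$$

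This also holds when the left side is zero.

The function $\psi$ is monotone and is the same for both signs. With $a=a(g(n))$, the average of the two bounds is therefore at most

$$(1+o(1))\cosh(\tau as)\exp\{o(a)s-(1+\tau)s^2/4\}.$$

Convexity of $\log\cosh$ and (1) give $\cosh(\tau as)\le g(n)^\tau e^{\tau s^2/2}$. Maximizing over $s$ leaves $g(n)^\tau e^{o(a^2)}$, uniformly in $O$. Since $g(n)\ge g_0$, we have $a^2=O(\log g(n))$, and the result follows. ∎

For an estimator $T_n$ and the path with score $\ell$, define the normalized local risk

$$\mathcal R_n(T_n;\ell,b)=\delta_n^{-2}\sup_{|t|\le b\delta_n}\ \sup_{P\in\mathcal W_n(F_t,g(n))}E_P(T_n-\kappa(F_t))^2.$$

**Theorem 4.1. (Efficiency bound)** Assume A1 and A3, and let $V$ be given by (2).

(i) For every sequence of estimators and every nonzero $\ell\in\mathcal T$,

$$\lim_{b\to\infty}\liminf_{n\to\infty}\mathcal R_n(T_n;\ell,b)\ge\dot\kappa(\ell)^2/\|\ell\|_*^2.$$

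Hence the supremum of the left side over $\ell$ is at least $V$.

(ii) If $V<\infty$, there are estimators, depending on the center $F$, such that $\limsup_n\mathcal R_n(T_n;\ell,b)\le V$ for all $\ell$ and $b$.

(iii) If $g\equiv1$, part (i) remains true when the samples are restricted to strictly stationary NSD sequences. For scores as in Theorem 3.1(iii), it also remains true for NA sequences, not necessarily stationary.

**Proof.** *Upper bound.* Choose an influence function $\psi=\psi_1-\psi_2$ with $\psi_q\in\mathcal M$ centered and $\|\psi_1\|+\|\psi_2\|=\sqrt V$, as in the proof of Lemma 2.4. Truncate each $\psi_q$ at $\pm b_n$, where $b_n\to\infty$ and $b_n\delta_n\to0$. Call the results $\psi_{qn}$, and put $\psi_n=\psi_{1n}-\psi_{2n}$. Set

$$T_n=\kappa(F)+\frac1n\sum_i\psi_n(X_i)-\int\psi_n\,dF.$$

Write $f_t-f=2\sqrt f(\sqrt{f_t}-\sqrt f)+(\sqrt{f_t}-\sqrt f)^2$. By A2, uniformly for $|t|\le b\delta_n$,

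$$\int\psi_n(f_t-f)\,dx=t\dot\kappa(\ell)+o(\delta_n),\qquad\Big(\int\psi_{qn}^2\,dF_t\Big)^{1/2}\le\|\psi_q\|+O(b_n\delta_n).$$

The bias of $T_n$ is thus $o(\delta_n)$. By Lemma 4.1 and Minkowski's inequality, its standard deviation is at most $(\sqrt V+o(1))\delta_n$. This proves (ii).

For the lower bound, every subsequence has a further subsequence on which either $g(n)\to1$ or $g(n)\ge g_0>1$. In both cases below, the value of $b$ needed for a given accuracy does not depend on the subsequence.

*Case 1: $g(n)\to1$.* Here $\delta_n\sim n^{-1/2}$. Use the block sequence. Its first $n$ terms are determined by the random shift and at most $n/N+2$ independent blocks, each with information at most $N(\|\ell\|_*^2+\varepsilon)$. Averaging an estimator over the shift cannot increase its risk. Lemma 2.2 gives the bound $\dot\kappa(\ell)^2/(\|\ell\|_*^2+\varepsilon)$. This also proves (iii), where for NA we use the blocks of Theorem 3.1(iii) without a shift.

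*Case 2: $g(n)\ge g_0>1$.* Fix $\tau,\eta\in(0,1)$ and an integer $m$. Put $t_j=j\tau\delta_n/\|\ell\|_*$ for $|j|\le m+1$. We construct laws $G_j$ and, for $|j|\le m$, laws $P_j\in\mathcal W_n(F_{t_j},g(n))$ with

$$P_j\ge\frac{(1-\eta)^2}{2}\{\Lambda(G_{j-1})+\Lambda(G_{j+1})\}.\tag{10}$$

First we remove the set where likelihood ratios are far from one. For fixed $\epsilon>0$, let $A_t=\{f=0\}\cup\{|f_t/f-1|>\epsilon\}$. On this set, $f+f_t\le c_\epsilon(\sqrt{f_t}-\sqrt f)^2$. Thus $F(A_t)\to0$, and A2 then gives $F(A_t)+F_t(A_t)=o(t^2)$.

Letting $\epsilon\to0$ slowly, we obtain sets $E_n$ on which $f_{t_j}/f\to1$ uniformly, with $F_{t_j}(E_n^c)=o(\delta_n^2)$ for all $j$. Put $G_j=F_{t_j}(\cdot\mid E_n)$. By A2,

$$r_j^\pm:=dG_{j\pm1}/dG_j-1=\pm\tau\delta_n\ell/\|\ell\|_*+o(\delta_n)\quad\text{in }L^2(G_j),$$

and $\|r_j^\pm\|_\infty\to0$. Lemma 2.4(ii) gives $\|\ell\|_{*,G_j}\to\|\ell\|_*$. So Lemma 4.3 applies with $G=G_j$ and $G^\pm=G_{j\pm1}$. It also applies with $G^+=G^-=H_j$, where

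$$dH_j/dG_j=1-\frac{1-\eta}{2\eta}(r_j^++r_j^-).$$

The choice of $H_j$ makes the marginals of the following mixture equal to $G_j$. Therefore

$$P_j^0=\frac{1-\eta}{2}\{\Lambda(G_{j-1})+\Lambda(G_{j+1})\}+\eta\Lambda(H_j)\in\mathcal W_n\big(G_j,g(n)^{(1+\tau)/2}\big).$$

Next we restore the removed mass. Let $\mu=nF_{t_j}(E_n^c)$, so that $\mu=o(\log g(n))$. In a sample from $P_j^0$, replace $\nu$ uniformly chosen coordinates by independent draws from $F_{t_j}(\cdot\mid E_n^c)$, where $\nu$ is an independent random number. The marginals become $F_{t_j}$ whenever $E\nu=\mu$. If $\nu$ is binomial with parameters $n$ and $\mu/n$, the WOD coefficient does not increase. To see this, condition on the replaced set and expand the product of the marginal probabilities.

If $\mu\le\eta$, use this binomial law. Otherwise put $k=\lceil\mu/\eta\rceil$, and let $\nu=k$ with probability $\mu/k$ and $\nu=0$ otherwise. The binomial probabilities of $0$ and $k$ are both at least

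$$(\mu/k)^k(1-\mu/n)^n\ge e^{-c_\eta\mu}.$$

The coefficient therefore increases by a factor of at most $e^{c_\eta\mu}=g(n)^{o(1)}$. In either case $P(\nu=0)\ge1-\eta$. For large $n$, the resulting $P_j$ belongs to $\mathcal W_n(F_{t_j},g(n))$ and satisfies (10).

Finally, average the risk over $j=-m,-m+2,\dots,m$. Each of the $m$ neighboring pairs shares a component in (10). Since $\frac12\{(T-x)^2+(T-y)^2\}\ge(x-y)^2/4$, the average risk is at least

$$(1-\eta)^2\frac{m}{m+1}\Big\{\frac{\tau^2\dot\kappa(\ell)^2}{\|\ell\|_*^2}+o(1)\Big\}\delta_n^2.$$

Let $m\to\infty$, $\eta\to0$ and $\tau\to1$. This completes the proof. ∎

**Remark 4.1.** For independent data, the efficient influence function minimizes the $L^2$ norm. Under WOD it minimizes the Jordan norm. In particular, $V<\infty$ exactly when some influence function is a difference of two square integrable nondecreasing functions.

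Two restrictions should be noted. We do not prove the lower bound within the NA class for arbitrary scores. Also, the laws in Case 2 are exchangeable vectors that vary with $n$, so the factor $a(g(n))$ is not claimed to be sharp for infinite stationary sequences.

In one-parameter models, the bound can be attained without knowing the center.

**Proposition 4.1.** Assume A1. Let $\Theta$ be a compact interval, and let $\theta\mapsto\sqrt{f_\theta}$ be injective and continuously differentiable in $L^2(dx)$, with derivative $\frac12\ell_\theta\sqrt{f_\theta}\ne0$. Put $I_*(\theta)=\|\ell_\theta\|_{*,F_\theta}^2$. There are estimators $\hat\theta_n$ with

$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\ \sup_{P\in\mathcal W_n(F_\theta,g(n))}\delta_n^{-2}I_*(\theta)E_P(\hat\theta_n-\theta)^2\le1.$$

**Proof.** Fix $\varepsilon>0$. By Lemma 2.4(ii), $I_*$ is continuous. Hence $\Theta$ has a finite cover by relatively open intervals $\Theta_1,\dots,\Theta_q$ with the following property. For each $k$ there is a bounded monotone $\psi_k$ such that $m_k(\theta)=\int\psi_k\,dF_\theta$ satisfies

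$$0<\{I_*(\theta)\operatorname{Var}_\theta\psi_k\}^{1/2}\le(1+\varepsilon)\inf_{\Theta_k}|m_k'|,\qquad\theta\in\bar\Theta_k.$$

Project $n^{-1}\sum_i\psi_k(X_i)$ onto $m_k(\bar\Theta_k)$ and invert $m_k$. By Lemma 4.1, the resulting estimator $T_k$ has root mean squared error at most $(1+\varepsilon+o(1))\delta_nI_*(\theta)^{-1/2}$, uniformly on $\Theta_k$.

Take a continuous partition of unity $\chi_k$, with compact supports in the $\Theta_k$. Choose $\rho>0$ so that $|\theta'-\theta|<\rho$ implies $|\chi_k(\theta')-\chi_k(\theta)|\le\varepsilon/q$, and also $\chi_k(\theta')=0$ unless $\theta\in\Theta_k$.

By compactness, finitely many values of $F_\theta$ uniformly separate parameters at distance at least $\rho$. Let $\tilde\theta$ be a minimum distance estimator based on these values. Lemma 2.1 and Hoeffding's lemma give $P(|\tilde\theta-\theta|\ge\rho)=O(g(n)e^{-cn})=o(1/n)$.

Set $\hat\theta_n=\sum_k\chi_k(\tilde\theta)T_k$. On $\{|\tilde\theta-\theta|<\rho\}$,

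$$|\hat\theta_n-\theta|\le\sum_{k:\,\theta\in\Theta_k}(\chi_k(\theta)+\varepsilon/q)|T_k-\theta|.$$

Minkowski's inequality gives the assertion with $(1+\varepsilon)^4$ in place of $1$. Let $\varepsilon\to0$ sufficiently slowly. ∎

## 5 Kernel density estimation

The value of a density at a point has no influence function in a nonparametric model. The same constructions nevertheless give its exact minimax risk over the class $\mathcal F_L$ of densities on $\mathbb R$ with Lipschitz constant at most $L>0$.

**Theorem 5.1.** Assume A1. For every $x$,

$$\inf_{T_n}\ \sup_{f\in\mathcal F_L}\ \sup_{P\in\mathcal W_n(F,g(n))}E_P(T_n-f(x))^2\sim\frac{L\,a(g(n))}{2\sqrt n}.$$

This risk is asymptotically attained by the kernel estimator with kernel $\frac12 1_{[-1,1]}$ and bandwidth $h=(\delta_n/L)^{1/2}$.

**Proof.** The estimator is the difference of two values of the empirical distribution function, divided by $2h$. Its bias is at most $Lh/2$. By Lemma 4.1 with $\sigma=1/2$, its standard deviation is at most $(1+o(1))\delta_n/(2h)$. Its risk is thus at most $(1+o(1))L\delta_n/2$.

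For the lower bound, let $x=0$ and fix $0<\tau<1$. Choose $\eta>0$ small enough that $\tau_1=\tau/(1-2\eta)$ satisfies $\tau_1^2\le1-5\eta$. Take a symmetric $f_0\in\mathcal F_L$ that is a positive constant on some $[-\omega,\omega]$, with $F_0(\omega)\le\frac12+\eta$.

Let $\Delta$ vanish outside $[-\omega,\omega]$. Let its derivative be $\tau L(h-|y|)_+$ minus two symmetric triangular functions, with bases $[-\omega,-\omega/2]$ and $[\omega/2,\omega]$ and each of area $\tau\delta_n/2$. For large $n$, we have $|\Delta|\le\tau\delta_n/2$ and $f_0\pm\Delta'\in\mathcal F_L$, and $F_0\pm2\Delta$ are distribution functions. The laws

$$P_\pm=\tfrac12\{\Lambda(F_0)+\Lambda(F_0\pm2\Delta)\}$$

have marginals $F_0\pm\Delta$ and share the component $\frac12\Lambda(F_0)$. The average of their two risks is therefore at least $\frac12\Delta'(0)^2=\tau^2L\delta_n/2$.

It remains to check the orthant inequalities. Let $G$ be either marginal, so that the corresponding law is $\frac12\{\Lambda(G+\Delta)+\Lambda(G-\Delta)\}$. As before, two cases suffice.

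Suppose $g(n)\ge g_0>1$. For bounded monotone $\psi$, put $v=|\psi(\omega)-\psi(-\omega)|$. Integration by parts gives $|\int\psi\Delta'dy|\le\tau\delta_nv/2$, while

$$\operatorname{Var}_G\psi\ge G(-\omega)(1-G(\omega))v^2\ge(\tfrac12-\eta)^2v^2.$$

Hence $\|d\Delta/dG\|_{*,G}\le\tau_1\delta_n$. Since $\|d\Delta/dG\|_\infty\to0$, Lemma 4.3 applies.

Suppose $g(n)\to1$. Carry out the construction with $n^{-1/2}$ in place of $\delta_n$. We show that the law is then NOD. Consider a lower orthant with $m$ thresholds in $[-\omega,\omega]$.

For a threshold outside this interval, the factor in (8) is at most $G(x_j)$. For a threshold inside, $p_j=G(x_j)\pm\Delta(x_j)$ lies within $\eta$ of $\frac12$. Its factor is then at most $p_j\exp\{-(1-5\eta)(j-1)/n\}$ for large $n$. Put $c_j=\Delta(x_j)/G(x_j)$ for these $m$ thresholds, so that $|c_j|\le\tau_1/\sqrt n$. The orthant probability divided by its value under independence is at most

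$$e^{-(1-5\eta)\binom m2/n}\cdot\frac12\sum_\pm\prod_j(1\pm c_j)\le e^{-(1-5\eta)\binom m2/n}\sum_{k\ge0}\binom m{2k}\Big(\frac{\tau_1^2}{n}\Big)^k\le1.$$

The last step uses $\binom m{2k}\le\binom m2^k/k!$. Upper orthants follow by reflection. Letting $\tau\to1$ completes the proof. ∎

## 6 Examples

Take $g\equiv1$ and write $I=\|\ell\|^2$. The maximum likelihood estimator for independent data has influence function $\ell/I$. By Corollary 3.1, the worst limiting variance of this influence function is $\|\ell\|_J^2/I^2$.

**Case 1 (Cauchy location).** The variable $v=2\arctan x$ is uniform on $(-\pi,\pi)$, and $\ell=\sin v$. As in [12], the projection $\Pi\ell$ truncates $v$ at $\pm v_0$, where $(\pi-v_0)\tan(v_0/2)=1$. Thus $v_0\approx0.810$ and

$$I_*=\pi^{-1}\{v_0/2-\sin(2v_0)/4+(\pi-v_0)\sin^2v_0\}\approx0.439.$$

The two Jordan parts of $\ell$ have variances $3/4$ and $3/4-2/\pi$.

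**Case 2 (Normal scale).** Let $F_t=N(0,e^{2t})$, so that $\ell=x^2-1$. Then $\Pi\ell=\max(x,x_0)^2-1$, where $x_0\approx0.840$ solves $x_0f(x_0)=(1-x_0^2)F(x_0)$. By symmetry, $\|\Pi(-\ell)\|=\|\Pi\ell\|$, and

$$I_*=(1-x_0^2)^2F(x_0)+(x_0^3+x_0)f(x_0)+2(1-F(x_0))\approx0.872.$$

Both Jordan parts of $\ell$ have variance $5/4$.

**Table 1.** Limiting variances, multiplied by $n$.

| Model | Independent bound $1/I$ | NOD bound $1/I_*$ | Worst case for $\ell/I$ |
|---|---|---|---|
| Cauchy location | 2 | 2.28 | 5.79 |
| Normal scale | 0.5 | 1.15 | 1.25 |

In Case 1, the influence function of the median is monotone and has worst limiting variance $\pi^2/4\approx2.47$. By this criterion, maximum likelihood is worse than the median by a factor of more than two.

The loss of information can be arbitrarily large, even for NA samples in a location model. Let $\phi$ be the standard normal density, and take $f(x)=\phi(x)(1+\frac12\sin mx)$. For bounded nondecreasing $\psi$,

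$$0\le\langle\ell,\psi\rangle=\int f\,d\psi\le\tfrac32\int\phi\,d\psi\le\tfrac32(\operatorname{Var}_\phi\psi)^{1/2}\le\tfrac{3}{\sqrt2}\|\psi\|.$$

Hence $I_*\le9/2$ for every $m$, whereas $I\to\infty$ as $m\to\infty$.

## References

[1] Hájek J. Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.,* **1972**, *1*: 175–194.

[2] van der Vaart A W. Asymptotic Statistics. Cambridge: Cambridge University Press, 1998.

[3] Joag-Dev K, Proschan F. Negative association of random variables with applications. *Ann. Statist.,* **1983**, *11*: 286–295.

[4] Hu T Z. Negatively superadditive dependence of random variables with applications. *Chinese J. Appl. Probab. Statist.,* **2000**, *16*: 133–144.

[5] Christofides T C, Vaggelatou E. A connection between supermodular ordering and positive/negative association. *J. Multivar. Anal.,* **2004**, *88*: 138–151.

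[6] Wang K Y, Wang Y B, Gao Q W. Uniform asymptotics for the finite-time ruin probability of a dependent risk model with a constant interest rate. *Methodol. Comput. Appl. Probab.,* **2013**, *15*: 109–124.

[7] Wang X J, Xu C, Hu T C, et al. On complete convergence for widely orthant-dependent random variables and its applications in nonparametric regression models. *TEST,* **2014**, *23*: 607–629.

[8] Li Y, Zhou Y, Liu C. On the convergence rates of kernel estimator and hazard estimator for widely dependent samples. *J. Inequal. Appl.,* **2018**, doi:10.1186/s13660-018-1659-1.

[9] Kheyri A, Amini M, Jabbari H, et al. Kernel density estimation under negative superadditive dependence and its application for real data. *J. Stat. Comput. Simul.,* **2019**, *89*: 2373–2392.

[10] Shen A, Tao H, Wang X. The asymptotic properties for the estimators of the survival function and failure rate function based on WOD samples. *Statist. Papers,* **2020**, *61*: 2671–2684.

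[11] Wang W, Wu Q, Tang X. Kernel density estimation under widely orthant dependence. *JUSTC,* **2022**, *52* (2): 2.

[12] Feng O Y, Kao Y C, Xu M, Samworth R J. Optimal convex M-estimation via score matching. arXiv:2403.16688, **2024**.

[13] Huber P J. Robust estimation of a location parameter. *Ann. Math. Stat.,* **1964**, *35*: 73–101.

[14] Donoho D L, Liu R C. Geometrizing rates of convergence, III. *Ann. Statist.,* **1991**, *19*: 668–701.

[15] Tchen A H. Inequalities for distributions with given marginals. *Ann. Probab.,* **1980**, *8*: 814–827.

[16] McKay M D, Beckman R J, Conover W J. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics,* **1979**, *21*: 239–245.

[17] Müller A. Stochastic ordering of multivariate normal distributions. *Ann. Inst. Stat. Math.,* **2001**, *53*: 567–575.

[18] Bhattacharya R N, Ranga Rao R. Normal Approximation and Asymptotic Expansions. New York: Wiley, 1976.

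[19] Esary J D, Proschan F, Walkup D W. Association of random variables, with applications. *Ann. Math. Stat.,* **1967**, *38*: 1466–1474.
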